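\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rown}[1]{\lVert#1\rVert_{2\to\infty}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\din}{\mathrm{in}}
\newcommand{\dout}{\mathrm{out}}
\newcommand{\dcon}{\mathrm{con}}
\newcommand{\mst}{\mathrm{mst}}

\title{Sharp Thresholds for Vanilla SVD in the Stochastic Block Model}
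\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vanilla SVD projects the columns of an adjacency matrix onto its top $k$ eigenvectors and clusters them by distance. Mao and Zhang (NeurIPS 2023) showed that in the symmetric stochastic block model the projected points are \emph{clear-cut}: distances between clusters are at least four times those inside clusters. Their sufficient condition carries a factor $\log^6 n$.

We replace it by a necessary and sufficient condition, with the exact leading constant. The result holds for every number of clusters, provided that $(p-q)n/k\gg\log n$. It follows from explicit limits for the largest distance inside a cluster, the smallest distance between clusters, and the scale at which the clusters become connected. These limits also give a second, lower threshold curve for the spanning-tree implementation of the algorithm, which we prove to be sharp above the Kesten--Stigum bound. When $k$ is of order $\log n$, this curve lies strictly above the sum of the Kesten--Stigum and information-theoretic thresholds.
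\end{abstract}

\section{Introduction}

High-dimensional data are often clustered in two steps: one projects onto a few leading eigenvectors, and then groups the points that are close together. The second step sees only distances. Its success is therefore decided by the geometry that the projection creates. We determine this geometry in the standard benchmark for graph clustering.

\paragraph{Stochastic block model}
In the symmetric model $\mathsf{SSBM}(V,n,k,p,q)$, each of the $n$ vertices of $V$ chooses one of $k\ge2$ clusters $V_1,\dots,V_k$, uniformly and independently. Put $G_{uv}=p$ if $u$ and $v$ share a cluster and $G_{uv}=q$ otherwise, where $0\le q<p\le1$. Given the partition, the symmetric adjacency matrix $\wh G$ has independent $\mathrm{Bernoulli}(G_{uv})$ entries on and above the diagonal, as in \cite{MZ23}. The goal is to find the partition exactly. All parameters may depend on $n$.

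\paragraph{Signal and noise}
Write $\wh G=G+E$, and set
\[
\mu=(p-q)\frac nk,\qquad d=nq(1-q),\qquad \theta=\frac{\mu}{\sqrt d}\in(0,\infty].
\]
The informative eigenvalues of $G$ are close to $\mu$, and $\theta^2$ is the signal-to-noise ratio. In the range of parameters studied here, $\theta=1$ is the Kesten--Stigum bound.

\subsection{Motivations: The Exact Power of a Vanilla Algorithm}

Let $P_{\wh G_k}$ project onto the eigenvectors of the $k$ largest eigenvalues of $\wh G$, and let $\wh G_u$ be the column of $u$. Algorithm~\ref{alg} is the procedure proposed by Vu \cite{Vu18} and analyzed by Mao and Zhang \cite{MZ23}. For the clustering step we use the implementation suggested in both papers, also known as single linkage.

\begin{algorithm}[ht]
\caption{Vanilla SVD}\label{alg}
Input: the matrix $\wh G$ and the number $k$.

1. Represent each vertex $u$ by $\rho(u)=P_{\wh G_k}\wh G_u$.

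2. Build a minimum spanning tree of these points, delete its $k-1$ longest edges, and output the components.
\end{algorithm}

Let $D_\din$ be the largest distance $\norm{\rho(u)-\rho(v)}$ inside a cluster, and $D_\dout$ the smallest distance between different clusters. Let $D_\dcon$ be the least $D$ such that every cluster is connected by its own pairs at distance at most $D$. Call $\rho$ \emph{$\gamma$-clear-cut} if $D_\dout>\gamma D_\din$. For $\gamma\ge1$ this guarantees that Algorithm~\ref{alg} succeeds. Both earlier papers use $\gamma=4$.

Mao and Zhang prove that $\rho$ is $4$-clear-cut with probability $1-O(1/n)$ if $\sigma^2:=\max\{p(1-p),q(1-q)\}\ge C\log n/n$ and
\begin{equation}\label{eq:MZ}
n\ge Ck\Big(\frac{\sqrt{kp}\,\log^6n+\sqrt{\log n}}{p-q}\Big)^2 .
\end{equation}
A sufficient condition, even one of the right order, does not tell us what is lost by omitting the clean-up steps of more elaborate algorithms. For that we need the constants and a converse.

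\subsection{Our Results}

The thresholds are built from two functions of nonnegative arguments:
\begin{equation}\label{eq:rh}
r(t,y)=\inf_{0<\lambda<1}\frac{2y-t\log(1-\lambda)}{\lambda},\qquad
h(a,t,y)=\sup_{\lambda>0}\Big\{\frac a{1+\lambda}+\frac{t\log(1+\lambda)-2y}{\lambda}\Big\}.
\end{equation}
They describe extreme upper and lower quantiles of chi-square laws. For $x>0$ and $\gamma>1$, define $T_\gamma(x)$ and $T_\mst(x)$ as the unique solutions of
\[
h(T_\gamma-1,1,2x)=\gamma^2r(1,2x),\qquad 2h(T_\mst-1,1,2x)=h\big(r(1,x),1,x\big).
\]
Proposition~\ref{prop:functions} shows that both exist, that both exceed $1+4x$, and that they have the following asymptotics.
\begin{center}
\begin{tabular}{lcc}
\toprule
$x=(\log n)/k$ & $k\ll\log n$ & $k\gg\log n$\\
\midrule
$T_\gamma(x)$ & $4(1+\gamma)^2x$ & $\gamma^2$\\
$T_4(x)$ & $100x$ & $16$\\
$T_\mst(x)$ & $4x$ & $1$\\
\bottomrule
\end{tabular}
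\end{center}
We write w.h.p.\ for ``with probability tending to one''.

\begin{theorem}\label{thm:main}
Fix $\gamma>1$ and $\eps\in(0,1)$. In $\mathsf{SSBM}(V,n,k,p,q)$, suppose that $\mu/\log n\to\infty$, and put $x=(\log n)/k$.
\begin{enumerate}
\item If $\theta^2\ge(1+\eps)T_\gamma(x)$, then w.h.p.\ $\rho$ is $\gamma$-clear-cut. If $\theta^2\le(1-\eps)T_\gamma(x)$, then w.h.p.\ it is not.
\item If $\theta^2\ge(1+\eps)T_\mst(x)$, then w.h.p.\ Algorithm~\ref{alg} recovers all clusters. If $\theta^2\le(1-\eps)T_\mst(x)$, and either $\theta\ge1+\eps$ or $k\le(4-\eps)\log n$, then w.h.p.\ it fails.
\end{enumerate}
\end{theorem}

Behind this is a limit theorem for the three distances. Call a sequence of models \emph{regular} if $\mu/\log n\to\infty$ and
\[
t_n:=\frac1{\theta^2}\to t\in[0,1),\qquad \ell_n:=\frac{\log n}{k\theta^2}\to\ell\in[0,\infty).
\]

\begin{theorem}\label{thm:limit}
Along a regular sequence, in probability,
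\[
\frac{n/k}{(1+t)^2\mu^2}\big(D_\din^2,\ D_\dout^2,\ D_\dcon^2\big)\longrightarrow
\Big(2r(t,2\ell),\ \ 2h(1-t,t,2\ell),\ \ h\big(r(t,\ell),t,\ell\big)\Big).
\]
\end{theorem}

For example, if $k\gg\log n$ and $\theta>1$ is fixed, then $D_\dout/D_\din\to\theta$. We also record a bound in the format of \eqref{eq:MZ}.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that if $(p-q)n/k\ge C\log n$ and
\[
n\ge k\,q(1-q)\Big(\frac{5\sqrt k+13\sqrt{\log n}}{p-q}\Big)^2,
\]
then $\rho$ is $4$-clear-cut with probability at least $1-1/n$.
\end{corollary}

\subsection{Comparison with Existing Analysis of Spectral Algorithms in the SBM}

\paragraph{Comparison with \cite{MZ23} and \cite{Vu18}}
Vu proved recovery for a variant with sample splitting, under \eqref{eq:MZ} with $\sigma\sqrt k$ in place of $\sqrt{kp}\log^6n$. With a large constant, either condition implies the hypotheses of Corollary~\ref{cor}. The corollary removes the factor $\log^6n$, and it multiplies the term $\sqrt{\log n}$ by $\sqrt{q(1-q)}$. Here are two examples.
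\begin{itemize}
\item For fixed $k$ and $p=2q$, condition \eqref{eq:MZ} needs degrees of order $\sqrt{n\log n}$. Corollary~\ref{cor} needs degrees of order $\log n$.
\item For fixed $p>q>0$, condition \eqref{eq:MZ} allows $k=O(\sqrt n/\log^6n)$. Put $k_*=(p-q)\sqrt{n/(q(1-q))}$. By Theorem~\ref{thm:main}, the representation stops being $4$-clear-cut at $k\sim k_*/4$, and the algorithm still succeeds up to $(1-\eps)k_*$.
\end{itemize}

\paragraph{Entrywise approaches}
Abbe, Fan, Wang and Zhong \cite{AFWZ20} showed that for two clusters the signs of the second eigenvector attain the information-theoretic threshold. Zhang \cite{Zha24} found the exact error exponent of spectral clustering with $k$-means for bounded $k$. These results include sparser graphs than Theorem~\ref{thm:main} does. Lei \cite{Lei19} allows $k$ to grow, with conditions stated up to constants. At bounded $\theta$, the location and overlap of finitely many outliers are classical \cite{BN11}, and Chen and Kunisky \cite{CK25} study entrywise fluctuations of spiked eigenvectors. Theorem~\ref{thm:limit} requires events of probability $n^{-2}$, jointly over a growing number of eigenvectors.

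\paragraph{Other algorithms and lower bounds}
Chen and Xu \cite{CX16} obtained guarantees of the order of Corollary~\ref{cor} for a convex program. Guo, Fang and Lu \cite{GFL26} found the sharp tightness boundary of a semidefinite program when $k$ and $\mu$ are both of order $\log n$; in our notation, that program is not tight for $\theta<2$. Chin, Mossel, Sohn and Wein \cite{CMSW25} prove weak recovery above the Kesten--Stigum bound for growing $k$, and low-degree hardness below it for $k\le n^{1/2-\eps}$. The value $\theta^2=4x$ is the known information-theoretic threshold \cite{ABH16,ZZ16}, written in our parameters. Thus the two ends of $T_\mst$ are familiar barriers. To our knowledge, the curves $T_\gamma$ and $T_\mst$ and the matching converses are new.

\subsection{Proof Outline and Technical Contributions}

Mao and Zhang bound a noise term and a deviation term separately. Near the threshold both can be as large as the signal, so we compute them instead.

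\paragraph{Reduction to a mixture}
Up to scaling, rotation and the shrinking of one coordinate, $\rho(u)$ behaves like $\sqrt{1-t}$ times the indicator of its cluster, plus a noise vector $g_u\in\R^k$. The vectors $g_u$ are almost independent over any prescribed set of $O(n/(k\log n))$ vertices. The proof uses the leave-one-out method (see \cite{AFWZ20}), applied to resolvents. Its main estimate, Lemma~\ref{lem:powers}, bounds the rows of powers of $E$ acting on the cluster indicators. The inequality of Mukherjee and Zhang \cite{MuZ24} plays this role in \cite{MZ23}, at a cost of $\log^5n$ per power. Our estimate has no such loss.

\paragraph{Extremes of the mixture}
We compare $g_u$ with a Gaussian vector on all events of polynomially small probability, using a multiplicative form of Lindeberg's method (compare \cite{Cha06}). Extreme pairs are then found by a truncated second moment, as in the mutual covering lemma \cite{EM81}. For $D_\dcon$ we combine Gaussian isoperimetry with sprinkling. Penrose \cite{Pen98} studied the longest spanning-tree edge of a Gaussian sample in fixed dimension; here the dimension may be of order $\log n$.

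\subsection{Discussion and Future Directions}

Two cases remain open. First, when $\theta\le1+o(1)$ and $k\ge(4-o(1))\log n$, we prove that $D_\dout\le(1+o(1))D_\din$, but not that the spanning tree fails. In particular, part 2 of Theorem~\ref{thm:main} is one-sided for $k\gg\log n$. Part 1 has no such gap. Second, when $\mu$ is of order $\log n$ we have only Corollary~\ref{cor}. We expect Poisson tails to change the constants there.

\section{Preliminaries}

\paragraph{Notations}
Put $L=\log n$, $s=n/k$ and $\tau=1/(k\theta^2)$, so that $t_n=k\tau$ and $\ell_n=L\tau$. We always assume $\mu/L\to\infty$, and hence $s/L\to\infty$. The symbol $\norm\cdot$ is the Euclidean or operator norm. Row $u$ of a matrix $A$, written as a column vector, is $A[u]$, and $\rown A=\max_u\norm{A[u]}$. The coordinate projection onto $S\subseteq V$ is $P_S$. The closed $\eps$-neighborhood of a set $B$ is $B^\eps$.

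For a random quantity, $Y=O(a_n)$ means that for every $D$ there is $C_D$ with $\Pr[\norm Y>C_Da_n]\le n^{-D}$ for large $n$. Likewise, $Y=o(a_n)$ means that $\Pr[\norm Y>\eps a_n]\le n^{-D}$ for all fixed $\eps,D>0$ and large $n$. Such estimates are uniform in the vertices and vertex sets involved, so they survive union bounds of polynomial size. The constants $C$ may change from line to line.

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, and put
\[
\be=\one_n/\sqrt n,\qquad \bb=\one_k/\sqrt k,\qquad \Pi=I_k-\bb\bb^\top,\qquad F=Z\Pi/\sqrt s .
\]
By the Chernoff bound, $Z^\top Z=s(I+o(1))$. With $\beta=1+nq/\mu$, we have
\begin{equation}\label{eq:G}
Z/\sqrt s=F+\be\bb^\top,\qquad
G/\mu=ZZ^\top/s+(\beta-1)\be\be^\top=FF^\top+\beta\,\be\be^\top .
\end{equation}

\begin{proposition}[Norm of a random matrix {\cite[Section 4]{LHY18}}]\label{prop:norm}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. Suppose that $\sum_v\E X_{uv}^2\le w$ for all $u$. For $\eps\in(0,1)$ and $y\ge0$,
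$\Pr[\norm X\ge2(1+\eps)\sqrt w+y]\le n\exp(-y^2/C_\eps)$.
\end{proposition}

Since $|p(1-p)-q(1-q)|\le p-q$, the matrix $E$ has $w\le d+O(\mu)$. Hence
\begin{equation}\label{eq:normE}
\norm E\le2\sqrt d+o(\sqrt d+\mu).
\end{equation}

\begin{proposition}[Convex concentration \cite{Tal95,Mec04}]\label{prop:convex}
Let $f$ be a convex, $1$-Lipschitz function of independent random vectors, each ranging in a set of diameter at most $M$. Then $\Pr[|f-\operatorname{median}f|\ge y]\le4\exp(-y^2/4M^2)$. In particular, if $f\ge0$, then $f=(\E f^2)^{1/2}+O(M\sqrt L)$.
\end{proposition}

\begin{proposition}[Norm of a sum \cite{Tal96,KR05}]\label{prop:sum}
Let $Y$ be a sum of independent centered vectors of norm at most $M$, and let $\Sigma$ be its covariance. For $y>0$, with probability at least $1-2\exp(-y)$,
\[
\big|\norm Y-\E\norm Y\big|\le C\sqrt{y\big(\norm\Sigma+M\sqrt{\tr\Sigma}\big)}+CMy .
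\]
In particular, $\norm Y=\sqrt{\tr\Sigma}+O\big(\sqrt{L\norm\Sigma}+\sqrt{ML}\,(\tr\Sigma)^{1/4}+ML\big)$.
\end{proposition}

\begin{proposition}[Matrix Rademacher series \cite{Tro12}]\label{prop:rad}
Let $B_i$ be fixed $k\times k$ matrices, let $\epsilon_i$ be independent uniform signs, and put $w=\max\{\norm{\sum B_iB_i^\top},\norm{\sum B_i^\top B_i}\}$. Then $\Pr[\norm{\sum\epsilon_iB_i}\ge y]\le2k\exp(-y^2/2w)$.
\end{proposition}

The next proposition is proved in Appendix~\ref{app:functions}.

\begin{proposition}[The threshold functions]\label{prop:functions}
The functions $r$ and $h$ are continuous and homogeneous of degree one, and
\begin{equation}\label{eq:bounds}
t+2y\le r(t,y)\le(\sqrt t+\sqrt{2y})^2,\qquad
(\sqrt{a+t}-\sqrt{2y})_+^2\le h(a,t,y)\le a+t .
\end{equation}
The lower bound on $h$ is an equality for $t=0$. The function $r$ is strictly increasing in $y$. The function $h$ is nondecreasing in $a$, and strictly increasing where it is positive. The thresholds $T_\gamma(x)$ and $T_\mst(x)$ are well defined, exceed $1+4x$, and have the asymptotics tabulated above.
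\end{proposition}

\section{Analysis of the Vanilla SVD Algorithm}

In Sections~\ref{sec:approx} and~\ref{sec:extreme} the sequence of models is regular. Put
\[
\delta(u,v)=\frac{\sqrt s}{(1+t)\mu}\norm{\rho(u)-\rho(v)},\qquad r_j=r(t,j\ell),\qquad h_j(a)=h(a,t,j\ell).
\]
We write $\delta_\din,\delta_\dout,\delta_\dcon$ for the three distances on this scale.

\subsection{An Approximation of the Distances}\label{sec:approx}

For $S\subseteq V$, let $\mathcal F_S$ be generated by the partition and by the entries of $\wh G$ with both indices outside $S$. The following lemma is proved in Section~\ref{sec:rows}.

\begin{lemma}[Reduction to a mixture]\label{lem:mixture}
There are random vectors $g_u\in\R^k$ with the following properties.
\begin{enumerate}
\item[(a)] With $x_u=\sqrt{1-t}\,Z[u]+g_u$, we have
$\norm{\Pi(x_u-x_v)}-o(1)\le\delta(u,v)\le\norm{x_u-x_v}+o(1)$.
\item[(b)] Let $S$ be determined by the partition, with $|S|\le3s/L$. There is an $\mathcal F_S$-measurable matrix $H^S$ with $\rown{H^S}=O(1)$ such that the vectors
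\[
g_u^S=\frac1\mu\sum_{w\notin S}E_{uw}H^S[w]\qquad(u\in S)
\]
satisfy $g_u^S=g_u+o(1)$. The covariance $\Sigma$ of $g_u^S$ given $\mathcal F_S$ satisfies $\Sigma=\tau I+o(1/L)$ and $\tr\Sigma=t+o(1)$.
\end{enumerate}
\end{lemma}

Given $\mathcal F_S$, the vectors $g_u^S$ are independent, and they are identically distributed within each cluster. The next lemma, proved in Appendix~\ref{app:compare}, compares them with Gaussian vectors.

\begin{lemma}[Gaussian comparison]\label{lem:compare}
Let $Y=\sum_w\xi_wy_w\in\R^{k'}$, where $k'=O(L)$, the $\xi_w$ are independent and centered with $|\xi_w|\le1$, and the $y_w$ are fixed vectors with $\max_w\norm{y_w}=o(1/L)$. Suppose that $Y$ has covariance $\tau'I+o(1/L)$, where $\tau'=O(1/L)$. Let $\Gamma\sim N(0,\tau'I)$. For fixed $\eps,D>0$, uniformly over Borel sets $B$,
\[
\Pr[Y\in B]\le n^{o(1)}\Pr[\Gamma\in B^\eps]+n^{-D},\qquad
\Pr[\Gamma\in B]\le n^{o(1)}\Pr[Y\in B^\eps]+n^{-D}.
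\]
\end{lemma}

If $\ell>0$, then $k=O(L)$ and $s=n^{1-o(1)}$. Outside an event of probability $n^{-D}$, the lemma then applies conditionally on $\mathcal F_S$ to each $g_u^S$ and to each pair $(g_u^S,g_v^S)$, with $\tau'=\tau$. The Gaussian estimates we need are standard Chernoff calculations, given in Appendix~\ref{app:functions}.

\begin{lemma}[Gaussian tails]\label{lem:tails}
Let $\ell>0$ and $\Gamma\sim\nu:=N(0,\tau I_k)$. Fix $j,\eps>0$ and $a\ge0$. There is $\eta>0$ such that the following hold for large $n$, uniformly in $y\in\R^k$.
\begin{enumerate}
\item[(i)] The event $\norm\Gamma\ge\sqrt{r_j}+\eps$ has probability at most $n^{-j-\eta}$. So does the event $\norm{\Pi(y+\Gamma)}\le\sqrt{h_j(a)}-\eps$, if $\norm{\Pi y}^2\ge a$.
\item[(ii)] Let $B$ be the event $\norm{\Pi\Gamma}\ge\sqrt{r_j}-\eps$, or the event $\norm{y+\Gamma}\le\sqrt{h_j(a)}+\eps$ with $\norm y^2\le a$. There is a law $\tilde\nu=N(y',c\tau I)$, with $c>0$ fixed and $y'$ bounded, such that $\tilde\nu(B)\to1$ and $\KL(\tilde\nu\,\|\,\nu)\le(j-2\eta)L$. Moreover, $\nu(B)\ge n^{-j+\eta}$.
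\end{enumerate}
\end{lemma}

\subsection{The Extreme Distances}\label{sec:extreme}

We now prove Theorem~\ref{thm:limit}. Along the way we show that for fixed $j\ge2$ and $\eps>0$,
\begin{equation}\label{eq:union}
\Pr\Big[\delta_\din\le\sqrt{2r_j}+\eps\ \text{ and }\ \delta_\dout\ge\sqrt{2h_j(1-t)}-\eps\Big]\ge1-o(n^{2-j}).
\end{equation}

\paragraph{The case $\ell=0$}
Take $S=\{u,v\}$ and $Y=g_u^S-g_v^S$. Its conditional covariance has trace $2t+o(1)$ and norm $o(1/L)$, and its summands are $o(1/L)$. Proposition~\ref{prop:sum} gives $\norm Y=\sqrt{2t}+o(1)$. Applied to scalar sums, it shows that the inner products of $Y$ with $\bb$ and with $Z[u]-Z[v]$ are $o(1)$. Thus $\delta(u,v)^2=2t+o(1)$ for all distinct $u,v$ in one cluster, and $\delta(u,v)^2=2+o(1)$ for all pairs in different clusters. By \eqref{eq:bounds}, $r_j=t$ and $h_j(a)=a+t$. This proves the theorem and \eqref{eq:union}. From now on, $\ell>0$.

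\paragraph{Upper bound of $\delta_\din$ and lower bound of $\delta_\dout$}
Write
\begin{equation}\label{eq:pair}
\frac{x_u-x_v}{\sqrt2}=y+\frac{g_u-g_v}{\sqrt2},\qquad y=\sqrt{\frac{1-t}2}\,(Z[u]-Z[v])=\Pi y .
\end{equation}
Inside a cluster $y=0$, and otherwise $\norm y^2=1-t$. Apply Lemma~\ref{lem:mixture} with $S=\{u,v\}$, then Lemma~\ref{lem:compare}, then Lemma~\ref{lem:tails}(i). A given pair violates the bounds in \eqref{eq:union} with probability at most $n^{-j-\eta+o(1)}$. A union bound proves \eqref{eq:union}. We use it here with $j=2$.

\paragraph{Lower bound of $\delta_\din$ and upper bound of $\delta_\dout$}
By \eqref{eq:pair} and Lemma~\ref{lem:mixture}(a), both follow from the next claim.

\begin{claim}
Let $B\subseteq\R^k$ be a set as in Lemma~\ref{lem:tails}(ii), with $j=2$. Given two clusters, possibly equal, w.h.p.\ there are distinct vertices $u$ in the first and $v$ in the second with $(g_u-g_v)/\sqrt2\in B^{3\eps}$.
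\end{claim}

\begin{proof}
We first treat Gaussian samples. Let $\mathbb Q$ be the law of a pair $(\Gamma,\Gamma')$ for which $(\Gamma-\Gamma')/\sqrt2\sim\tilde\nu$ and $(\Gamma+\Gamma')/\sqrt2\sim\nu$ are independent. Let $f$ be its density with respect to $\nu\otimes\nu$, and let $f_1,f_2$ be the marginal densities. Then $\E_{\mathbb Q}\log f\le(2-2\eta)L$. The marginals are reflections of each other, and relative entropy with respect to a product measure is superadditive. Hence $\E_{\mathbb Q}\log f_i\le(1-\eta)L$.

For a law $N(y',c\tau I)$, the log-density with respect to $\nu$ is, under that law, a constant plus $\frac{c-1}2\norm\zeta^2+\sqrt{c/\tau}\inner{y'}{\zeta}$, with $\zeta$ standard Gaussian. So $\log f$, $\log f_1$ and $\log f_2$ have variance $O(L)$ under $\mathbb Q$. With $N=\lceil n^{1-\eta/2}\rceil$, the set
\[
\mathcal T=\{(\Gamma-\Gamma')/\sqrt2\in B,\ f\le N^2,\ f_1\le N,\ f_2\le N\}
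\]
therefore has $\mathbb Q(\mathcal T)\to1$.

Draw $\Gamma_1,\dots,\Gamma_N,\Gamma'_1,\dots,\Gamma'_N$ independently from $\nu$, and put $\Xi=N^{-2}\sum_{i,i'}(f1_{\mathcal T})(\Gamma_i,\Gamma'_{i'})$. Then $\E\Xi\to1$. Sorting the terms of $\Xi^2$ by their shared indices gives
\[
\E\Xi^2\le1+\frac1N\sum_{i=1}^2\E_\nu\big[f_i^21_{f_i\le N}\big]+\frac1{N^2}\E_{\nu\otimes\nu}\big[f^21_{f\le N^2}\big]\le4 .
\]
So, with probability at least $1/5$, some $(\Gamma_i-\Gamma'_{i'})/\sqrt2$ lies in $B$.

Let $S$ consist of two disjoint sets of $\lfloor s/L\rfloor$ vertices, one from each of the given clusters, and condition on $\mathcal F_S$. If one Gaussian sample is fixed, success means that the other hits a certain set. If this set has measure $\pi$, the probability of success is $1-(1-\pi)^N$. This function of $\pi$ is concave, $N$-Lipschitz and zero at zero. By Lemma~\ref{lem:compare}, we may thus replace that sample by $N$ of the vectors $g_u^S$, if we enlarge $B$ by $\eps$ and lose a factor $n^{o(1)}$ and an additive $Nn^{-D}$.

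Do this for both samples. Two blocks of $N$ vertices then contain a pair with $(g_u^S-g_v^S)/\sqrt2\in B^{2\eps}$, with probability $n^{-o(1)}$. The set $S$ provides $n^{\eta/2-o(1)}$ independent trials, so w.h.p.\ one succeeds.
\end{proof}

\paragraph{Lower bound of $\delta_\dcon$}
We find a vertex that is far from the rest of its cluster. Take $\eta<1$ from Lemma~\ref{lem:tails} with $j=1$ and $a=r_1$. Choose $0<\eps'\le\eps/3$ with $\sqrt{r_1}-3\eps'>\sqrt{r_{1-\eta/2}}$. For independent $\Gamma,\Gamma'\sim\nu$, part (i) gives
\[
\Pr\Big[\norm{\Pi\Gamma}\ge\sqrt{r_1}-3\eps',\ \norm{\Pi(\Gamma-\Gamma')}\le\sqrt{h_1(r_1)}-2\eps\Big]\le n^{-1+\eta/2}\cdot n^{-1-\eta}.
\]
For the second factor we moved $\Gamma$ by at most $\eps$ to a point $y$ with $\norm{\Pi y}^2\ge r_1$. By Lemma~\ref{lem:compare} for pairs and a union bound, w.h.p.\ no distinct $u,v$ satisfy both $\norm{\Pi g_u}\ge\sqrt{r_1}-\eps'$ and $\norm{\Pi(g_u-g_v)}\le\sqrt{h_1(r_1)}-3\eps$.

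On the other hand, take $|S|=\lfloor s/L\rfloor=n^{1-o(1)}$. By part (ii) and Lemma~\ref{lem:compare}, the conditionally independent events $\norm{\Pi g_u^S}\ge\sqrt{r_1}-\eps'/2$ have probability at least $n^{-1+\eta'}$, for some $\eta'>0$. W.h.p.\ one of them occurs. Hence $\delta_\dcon\ge\sqrt{h_1(r_1)}-4\eps$.

\paragraph{Upper bound of $\delta_\dcon$}
Let $\mathcal D$ be the ball of radius $\sqrt{r_1}+2\eps$ about the origin, and put $\varrho=\sqrt{h_1(r_1)}+4\eps$. By part (i), $\nu(\mathcal D)\ge1-1/n$, and w.h.p.\ $\norm{g_u}\le\sqrt{r_1}+\eps$ for all $u$. So w.h.p.\ all the vectors $g_u^S$ used below lie in $\mathcal D$. By part (ii), every ball of radius $\varrho-\eps$ with center in $\mathcal D$ has measure at least $n^{-1+\eta}$.

Fix a cluster and a subset $S$ of it of size $\lfloor s/L\rfloor$. Split $S$ into blocks $S_0,\dots,S_{\lceil2L\rceil}$, each of size $n^{1-o(1)}$. Conditionally on $\mathcal F_S$, Lemma~\ref{lem:compare} gives the following fact.
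\begin{quote}
$(*)$ If a set $A$ is independent of a block and $\nu(A)\ge n^{-1+\eta/2}$, then some $g_w^S$ from that block lies in $A^\eps$, except with probability $\exp(-n^{\eta/3})$.
\end{quote}
Let $u\notin S_0$ be a vertex of the cluster. Apply $(*)$ with $S_0\cup\{u\}$ in place of $S$, taking for $A$ the ball of radius $\varrho-\eps$ about $g_u^{S_0\cup\{u\}}$. We get $\norm{g_u-g_w}\le\varrho+o(1)$ for some $w\in S_0$. It remains to connect $S_0$.

For $J\subseteq S_0$, let $A(J)$ be the union of the balls of radius $\varrho$ about $g_w^S$, $w\in J$. By $(*)$, each point of $\mathcal D$ lies outside $A(S_0)$ with probability at most $\exp(-n^{\eta/3})$. By Fubini's theorem and Markov's inequality, $\nu(A(S_0))\ge1-2/n$ except with probability $n\exp(-n^{\eta/3})$. For a nonempty proper subset $J$ of $S_0$, both $A_1=A(J)$ and $A_2=A(S_0\setminus J)$ have measure at least $n^{-1+\eta}$. We claim that
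\begin{equation}\label{eq:overlap}
\nu(A_1^\eps\cap A_2^\eps)\ge n^{-1+\eta/2}.
\end{equation}
The Gaussian isoperimetric inequality states that $\nu(A^\eps)\ge\Phi(\Phi^{-1}(\nu(A))+\eps/\sqrt\tau)$, where $\Phi$ is the normal distribution function. As $\tau\to0$, this is at least $\min\{2\nu(A),3/4\}$. If $\nu(A_1)\le3/8$, then $\nu(A_1^\eps\setminus A_1)\ge n^{-1+\eta}$, and all but $2/n$ of this mass lies in $A_2$. The case $\nu(A_2)\le3/8$ is symmetric. Otherwise both enlargements have measure at least $3/4$. This proves \eqref{eq:overlap}.

Start from the partition of $S_0$ into singletons, and expose $S_1,S_2,\dots$ in turn. Suppose that there are at least two classes. By \eqref{eq:overlap} and $(*)$, for each current class the next block contains a point within $\varrho+2\eps$ of that class and of another one. Merging along these links at least halves the number of classes. After $\lceil\log_2n\rceil\le\lceil2L\rceil$ rounds, one class remains. The exceptional probabilities allow a union bound over vertices, classes, rounds and clusters. Hence $\delta_\dcon\le\varrho+3\eps$ w.h.p. Since $\eps$ is arbitrary, Theorem~\ref{thm:limit} follows. \qed

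\subsection{Putting It Together}

Two lemmas, proved in Appendix~\ref{app:low}, handle weak signals. The second is the usual information-theoretic obstruction \cite{ABH16,ZZ16}, in the form we need.

\begin{lemma}\label{lem:sub}
If $\limsup\theta\le1$, then for every fixed $\gamma>1$, w.h.p.\ $D_\dout\le\gamma D_\din$.
\end{lemma}

\begin{lemma}\label{lem:it}
If $k=O(L)$ and $\liminf\ell_n>1/4$, then w.h.p.\ any given algorithm fails to recover the partition.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every minimum spanning tree arises from Kruskal's algorithm. If $D_\dcon<D_\dout$, each cluster is connected before any edge between clusters is examined, so Algorithm~\ref{alg} succeeds. Conversely, suppose that it succeeds. Then it retains an edge of length at least $D_\dcon$. It also deletes the first edge between clusters, which has length $D_\dout$. So $D_\dcon\le D_\dout$.

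It suffices to consider subsequences on which $t_n\to t$ and $\ell_n\to\ell$ in $[0,\infty]$. In part 1 put $T=T_\gamma$ and $K=\gamma^2r_2$. In part 2 put $T=T_\mst$ and $K=h_1(r_1)/2$. On a regular subsequence, Theorem~\ref{thm:limit} shows that the property in question holds w.h.p.\ if $h_2(1-t)>K$, and fails w.h.p.\ if $h_2(1-t)<K$.

Suppose that $\theta^2\ge(1+\eps)T(x)$. Since $T(x)>1+4x$, we have $t+4\ell\le1/(1+\eps)$, so the subsequence is regular. Monotonicity, homogeneity and continuity give $h_2(\frac1{1+\eps}-t)\ge K$. (For $\theta=\infty$ this is trivial, as $K=0$.) By \eqref{eq:bounds}, $h_2(1-t)\ge(1-2\sqrt\ell)^2>0$. Strict monotonicity now gives $h_2(1-t)>K$.

Suppose that $\theta^2\le(1-\eps)T(x)$. There are three cases.
\begin{itemize}
\item Let $t\ge1$. Part 1 follows from Lemma~\ref{lem:sub}. In part 2 the hypothesis forces $k\le(4-\eps)L$. Then $\ell>1/4$, and Lemma~\ref{lem:it} applies.
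\item Let $t<1$ and $\ell>1/4$. Then $k=Lt_n/\ell_n=O(L)$. By Lemma~\ref{lem:it} the algorithm fails w.h.p., and so $\rho$ is not $\gamma$-clear-cut either.
\item Let $t<1$ and $\ell\le1/4$. The subsequence is regular, and $h_2(\frac1{1-\eps}-t)\le K$. The left side is positive by \eqref{eq:bounds}. Hence $h_2(1-t)<K$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If no constant works, there is a sequence of counterexamples with $\mu/L\to\infty$. The second hypothesis says that $5\sqrt{t_n}+13\sqrt{\ell_n}\le1$, so we may pass to a regular subsequence. As $5\sqrt6<13$, the bounds \eqref{eq:bounds} give
\[
\sqrt{h_3(1-t)}\ge1-\sqrt{6\ell}>4(\sqrt t+\sqrt{6\ell})\ge4\sqrt{r_3}.
\]
By \eqref{eq:union} with $j=3$, the failure probability is $o(1/n)$. This is a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:mixture}: Row-wise Analysis}\label{sec:rows}

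Put $W=E/\mu$, and let $W^S$ be $W$ with the rows and columns in $S$ set to zero. By \eqref{eq:normE}, $\norm{W^S}\le\norm W\le2\sqrt t+o(1)$. We use the resolvent of $W^S$ only at points $z$ with $|z|>2\sqrt t$ fixed. We define it to be zero on the negligible event $\norm{W^S}>(|z|+2\sqrt t)/2$, so that it is always $\mathcal F_S$-measurable.

Given the partition, the variance of $W_{uw}$ equals $\tau/s$ between clusters. Inside a cluster it differs from this by at most $1/(s\mu)$. Let $B$ be an $\mathcal F_{\{u\}}$-measurable $n\times k$ matrix. Then $\sum_{w\ne u}W_{uw}B[w]$ has conditional covariance
\begin{equation}\label{eq:cov}
\frac\tau s\sum_{w\ne u}B[w]B[w]^\top+\Sigma',\qquad
\norm{\Sigma'}\le\frac{\norm B^2}{s\mu},\qquad |\tr\Sigma'|=O\Big(\frac{\rown B^2}{\mu}\Big).
\end{equation}
Since $k\tau$ and $L\tau$ are bounded and $L/\mu\to0$, Proposition~\ref{prop:sum} yields
\begin{equation}\label{eq:row}
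\sum_{w\ne u}W_{uw}B[w]=O\big(\norm B/\sqrt s\big)+o\big(\rown B\big).
\end{equation}
This extends to complex $B$ by taking real and imaginary parts.

\begin{lemma}[Powers of the noise]\label{lem:powers}
Fix $\omega>2\sqrt t$, and let $S$ be determined by the partition. Then
\[
\sup_{j\ge1}\ \omega^{1-j}\rown{(W^S)^jZ}=O(1).
\]
If $t=0$, the implied constant can be chosen independently of $\omega$.
\end{lemma}

\begin{proof}
We write $W$ for $W^S$; the bound \eqref{eq:row} still holds, by zeroing rows of $B$. Fix a complex $z$ with $|z|=\omega$ and a vertex $u$. Put $R=(z-W)^{-1}$ and $Y=zRZ$. Define $R',Y'$ in the same way after zeroing row and column $u$. Both resolvents have norm at most $\kappa/\omega$, where $\kappa=2\omega/(\omega-2\sqrt t)$. Let $\xi$ be column $u$ of $W$ with its $u$th entry zeroed. Block elimination in $(z-W)Y=zZ$ gives
\begin{equation}\label{eq:schur}
Y[w]=Y'[w]+(R'\xi)_wY[u]\quad(w\ne u),\qquad
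Y[u]=R_{uu}\big(zZ[u]+Y'^\top\xi\big).
\end{equation}
Put $M=\rown Y$. The first identity gives $\rown{Y'}\le1+(1+\kappa)M$. Also $\norm{Y'}\le\kappa\norm Z$. By \eqref{eq:row},
\[
\norm{Y'^\top\xi}\le O(\kappa)+o(1+M).
\]
Insert this in the second identity and maximize over $u$. We get $M\le O(1)+o(M)$, so $M=O(1)$. The first identity then gives
\[
\norm{(WY)[u]}=\norm{Y'^\top\xi+(W_{uu}+\xi^\top R'\xi)Y[u]}\le O(\kappa)+o(1)+\frac\kappa\omega\norm W^2M .
\]
Thus $\rown{WY}=O(1)$. If $t=0$, then $\kappa=2$ and the last term is $o(1)$, so the constant does not depend on $\omega$.

The matrix $WY$ is $O(\sqrt n)$-Lipschitz in $z$. A grid of $n$ points therefore makes the bound uniform on the circle $|z|=\omega$. Since $WY=\sum_{j\ge1}z^{1-j}W^jZ$, Cauchy's estimate finishes the proof.
\end{proof}

When $t>0$ we also need the resolvent along the cluster directions. The following lemma does not assume regularity, and is proved in Appendix~\ref{app:resolvent}.

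\begin{lemma}\label{lem:iso}
Suppose that $\theta$ is bounded, and put $X=E/\sqrt d$. Fix $y>2$, let $m\in(0,1)$ solve $m+1/m=y$, and put $\mathcal R=(y-X)^{-1}$. Then
\[
\mathcal R_{uu}=m+o(1),\qquad F^\top\mathcal RF=m\Pi+o(1),\qquad F^\top\mathcal R^2F=\frac{m^2}{1-m^2}\Pi+o(1).
\]
Moreover, $F^\top\be$, $F^\top X\be$ and $F^\top\mathcal R\be$ are $o(1)$.
\end{lemma}

From now on, put $z_0=1+t>2\sqrt t$, $\alpha=\sqrt{1-t}$, $R^S=(z_0-W^S)^{-1}$ and $R=R^\emptyset$. We have
\begin{equation}\label{eq:R}
R_{uu}=1+o(1),\qquad \alpha^2F^\top R^2F=\Pi+o(1),\qquad F^\top R\be=o(1).
\end{equation}
For $t=0$ this holds because $R=I+o(1)$. For $t>0$ it is Lemma~\ref{lem:iso} with $y=z_0/\sqrt t$ and $m=\sqrt t$.

\paragraph{The vectors $g_u$, and part (b)}
Define
\[
H^S=\alpha R^SZ\Pi+Z\bb\bb^\top,\qquad H=H^\emptyset,\qquad g_u=g_u^{\{u\}}.
\]
Lemma~\ref{lem:powers} with $\omega<z_0$ shows that $R^SZ$, $WRZ$ and $H^S$ have rows of norm $O(1)$. Since $H/\sqrt s=\alpha RF+\be\bb^\top$, \eqref{eq:R} gives $H^\top H=s(I+o(1))$. Next,
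\[
(R-R^S)Z=R^S\big(P_SWRZ+(I-P_S)WP_SRZ\big)=O(\sqrt{|S|}).
\]
Hence both $H^S$ and $(I-P_S)H^S$ equal $H+o(\sqrt s)$. The claims about $\Sigma$ follow from \eqref{eq:cov}. Applying \eqref{eq:row} to $B=H^{\{u\}}-(I-P_S)H^S$ gives $g_u-g_u^S=o(1)$. This proves (b). The same bound gives $g_u=O(1)$.

\paragraph{The eigenvalues}
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ hold the top eigenvalues of $\wh G/\mu$, and let the columns of $U$ be the corresponding orthonormal eigenvectors. If $t=0$, then $\lambda_k\ge1-o(1)$ by \eqref{eq:G} and Weyl's inequality.

Let $t>0$. Then $\beta\ge d/\mu\to\infty$. So $\lambda_1=\beta+O(1)$, and the first column of $U$ is $\phi=\be+o(1)$ for a suitable choice of sign. We claim that $\lambda_2,\dots,\lambda_k=z_0+o(1)$. By Sylvester's law of inertia, for $z>\norm W$ and any matrix $N$,
\begin{equation}\label{eq:inertia}
\#\{\text{eigenvalues of }W+NN^\top\text{ above }z\}=\#\{\text{eigenvalues of }N^\top(z-W)^{-1}N\text{ above }1\}.
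\end{equation}
By Lemma~\ref{lem:iso}, $F^\top(z-W)^{-1}F=c(z)\Pi+o(1)$, where $c$ is strictly decreasing and $c(z_0)=1$. For fixed $z>z_0$, take $N=F$. Then interlacing gives $\lambda_2\le z$. For fixed $z\in(2\sqrt t,z_0)$, take $N=(F,3\be)$. The off-diagonal block of $N^\top(z-W)^{-1}N$ is $o(1)$, and $\be^\top(z-W)^{-1}\be\ge1/4$. So the count in \eqref{eq:inertia} is at least $k$. As $G/\mu\succeq NN^\top$, we get $\lambda_k>z$. This proves the claim.

\paragraph{An expansion of the eigenvectors}
The range of $G$ lies in that of $Z$. So there is a $k\times k$ matrix $A$ with
\[
ZA=\sqrt s\,(G/\mu)U\Lambda^{-1}=\sqrt s\,(U-WU\Lambda^{-1}),
\]
and $A=O(1)$. Iterating this identity gives
\begin{equation}\label{eq:series}
\sqrt s\,U=\sum_{j\ge0}W^jZA\Lambda^{-j},\qquad
\sqrt s\,U\Lambda=\sqrt s\,(G/\mu)U+\sum_{j\ge1}W^jZA\Lambda^{1-j}.
\end{equation}
By Lemma~\ref{lem:powers}, the rows of these series are dominated by a fixed geometric series. The distance between rows $u$ and $v$ of $\sqrt s\,U\Lambda$ is $z_0\delta(u,v)$. The term $\sqrt s\,(G/\mu)U$ contributes $U^\top Z(Z[u]-Z[v])/\sqrt s$ to their difference.

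\paragraph{Part (a) when $t=0$}
Here $U=ZA/\sqrt s+o(1)$. Hence $A^\top A=I+o(1)$ and $Z^\top U/\sqrt s=A+o(1)$. In Lemma~\ref{lem:powers} we may take $\omega$ arbitrarily small, so the terms with $j\ge2$ contribute $o(1)$ to each row. Also $(WZ)[u]=g_u+o(1)$, by \eqref{eq:row} with $B=H^{\{u\}}-Z$. The difference of the two rows is therefore $A^\top(x_u-x_v)+o(1)$. Since $A$ is square, $\delta(u,v)=\norm{x_u-x_v}+o(1)$.

\paragraph{Part (a) when $t>0$}
Consider the first column. Since $\phi=\be+o(1)$ and $1/\lambda_1=o(1)$, both $Z^\top\phi/\sqrt s$ and the first column of $A$ equal $\bb+o(1)$. Also $Z[u]-Z[v]\perp\bb$ and $H^S\bb=Z\bb$. The second series in \eqref{eq:series} gives
\begin{equation}\label{eq:first}
\sqrt s\,\lambda_1(\phi_u-\phi_v)=(WZ\bb)_u-(WZ\bb)_v+o(1)=\inner{x_u-x_v}{\bb}+o(1).
\end{equation}

Let $U'$ and $A'$ consist of the other $k-1$ columns. Write $\approx$ when two matrices differ by $o(\sqrt s)$ in operator norm and by $o(1)$ in each row. The corresponding eigenvalues are $z_0+o(1)$, so the first series gives $\sqrt s\,U'\approx z_0RZA'$. Multiply by $\be^\top/\sqrt s$, and use $\be^\top U'=o(1)$, \eqref{eq:G} and \eqref{eq:R}. We get $(\be^\top R\be)\,\bb^\top A'=o(1)$, and hence $\bb^\top A'=o(1)$. Thus
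\[
\sqrt s\,U'\approx\alpha RZ\Pi Q,\qquad Q=z_0\Pi A'/\alpha .
\]
By \eqref{eq:R} and $U'^\top U'=I$, we have $Q^\top Q=I_{k-1}+o(1)$. The columns of $Q$ lie in the $(k-1)$-dimensional space $\bb^\perp$, so $QQ^\top=\Pi+o(1)$. Finally, the second identity in \eqref{eq:schur} at $z=z_0$ reads
\[
(\alpha RZ\Pi)[u]=R_{uu}\Pi x_u=\Pi x_u+o(1).
\]
Together with \eqref{eq:first}, this gives
\[
\delta(u,v)^2=\norm{\Pi(x_u-x_v)}^2+z_0^{-2}\inner{x_u-x_v}{\bb}^2+o(1),
\]
which implies (a). \qed

\appendix

\section{Threshold Functions and Gaussian Tails}\label{app:functions}

\begin{proof}[Proof of Proposition~\ref{prop:functions}]
Direct optimization gives $h(a,0,y)=(\sqrt a-\sqrt{2y})_+^2$. The bounds \eqref{eq:bounds} then follow from $\frac\lambda{1+\lambda}\le\log(1+\lambda)\le\lambda$, valid for $\lambda>-1$. The functions $h$ and $-r$ are finite suprema of linear functions. So they are homogeneous, convex and lower semicontinuous. A finite convex function on a polyhedron is also upper semicontinuous, which gives continuity.

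For $y'>y$ we have $r(t,y')\ge r(t,y)+2(y'-y)$. The expression defining $h$ tends to $0$ as $\lambda\to\infty$. If $h(a,t,y)>0$, the supremum may thus be restricted to bounded $\lambda$, and increasing $a$ increases it strictly. If $t>0$, a large $\lambda$ shows that $h>0$. Hence $h(\cdot,1,2x)$ increases strictly to infinity.

To see that the thresholds exist and exceed $1+4x$, it now suffices to check that at $T=1+4x$ the left side of each defining equation is smaller than the right side. For $T_\gamma$ this follows from \eqref{eq:bounds}. For $T_\mst$, replace $\lambda$ by $2\lambda$ and use $\log(1+2\lambda)\le\log(1+\lambda)+\frac\lambda{1+\lambda}$:
\begin{align*}
2h(4x,1,2x)&=\sup_\lambda\Big\{\frac{\log(1+2\lambda)}\lambda-\frac{4x}{\lambda(1+2\lambda)}\Big\}\\
&\le\sup_\lambda\Big\{\frac1{1+\lambda}+\frac{\log(1+\lambda)}\lambda-\frac{2x}{\lambda(1+\lambda)}\Big\}=h(1+2x,1,x).
\end{align*}
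This is less than $h(r(1,x),1,x)$, because $r(1,x)\ge1+\inf_{0<\lambda<1}(2x/\lambda+\lambda/2)>1+2x$.

As $x\to0$, the defining equations tend to $T=\gamma^2$ and $2T=2$. As $x\to\infty$, for fixed $c>0$ we have
\[
h(cx,1,2x)/x\to(\sqrt c-2)_+^2,\qquad r(1,2x)/x\to4,\qquad h(r(1,x),1,x)/x\to h(2,0,1)=0 .
\]
With monotonicity and $T>1+4x$, these limits give the table.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Put $\Psi(\lambda)=t\log(1+\lambda)+a\lambda/(1+\lambda)$ for $\lambda>-1$. If $\norm y^2=a$, then
\[
\E\exp\big(-\lambda\norm{y+\Gamma}^2/2\tau\big)=\exp\big(-L\Psi(\lambda)/2\ell+o(L)\big).
\]
The same holds in the subspace $\bb^\perp$. For $\lambda>0$ the left side decreases with $\norm y$. Part (i) is Markov's inequality, with $\lambda$ nearly optimal in \eqref{eq:rh}. For the upper tail we take $a=0$ and $\lambda<0$.

For (ii), suppose first that $t>0$, and take $\tilde\nu=N(-\frac\lambda{1+\lambda}y,\frac\tau{1+\lambda}I)$. If $\norm y^2=a$, then under $\tilde\nu$ the variable $\norm{y+\Gamma}^2$ tends in probability to $\Psi'(\lambda)=\frac t{1+\lambda}+\frac a{(1+\lambda)^2}$. The relative entropy is $LI(\lambda)/2\ell+o(L)$, where
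\[
I(\lambda)=\Psi(\lambda)-\lambda\Psi'(\lambda)=t\Big(\log(1+\lambda)-\frac\lambda{1+\lambda}\Big)+\frac{a\lambda^2}{(1+\lambda)^2}.
\]
Both quantities only decrease if $\norm y^2<a$. The function $I$ increases from $0$ to $\infty$ as $\lambda$ moves away from $0$ in either direction. At a root of $I=2j\ell$ we have $\Psi'(\lambda)=(\Psi(\lambda)-2j\ell)/\lambda$. At the positive root this is at most $h_j(a)$. At the negative root, with $a=0$, it is at least $r_j$, and the coordinate along $\bb$ tends to zero. Moving $\lambda$ slightly towards $0$ gives the required law.

If $t=0$, then $\norm\Gamma\to0$ in probability, $r_j=2j\ell$ and $\sqrt{h_j(a)}=(\sqrt a-\sqrt{2j\ell})_+$. Take $\tilde\nu=N(y',\tau I)$, which has relative entropy $\norm{y'}^2/2\tau$. Fix a number $\varrho$ slightly below $\sqrt{2j\ell}$. For the first event, let $y'\perp\bb$ have length $\varrho$. For the second, let $y'$ point towards $-y$ and have length $\min\{\varrho,\norm y\}$.

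The last assertion follows from the entropy inequality $\tilde\nu(B)\log(1/\nu(B))\le\KL(\tilde\nu\,\|\,\nu)+\log2$.
\end{proof}

\section{Gaussian Comparison}\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\zeta_w$ be independent centered Gaussians of variance $\sigma_w^2=\E\xi_w^2$. Put $\Gamma'=\sum_w\zeta_wy_w$, and let $\Sigma$ be its covariance. We have $\norm{\Sigma^{1/2}-\sqrt{\tau'}I}=o(L^{-1/2})$, while a standard Gaussian vector $\zeta\in\R^{k'}$ is $O(\sqrt L)$. So we can couple $\Gamma'$ and $\Gamma$ with $\Gamma'-\Gamma=o(1)$. It suffices to show that
\begin{equation}\label{eq:laplace}
\log\E\exp(Lf_0(Y))=\log\E\exp(Lf_0(\Gamma'))+o(L),
\end{equation}
uniformly over bounded functions $f_0$ with a given Lipschitz constant. Indeed, the lemma then follows by taking $f_0(z)=-(D+1)\min\{1,2\operatorname{dist}(z,B)/\eps\}$.

Fix $\eta>0$, and put $f(z)=\E f_0(z+\eta\zeta/\sqrt L)$. Then $|f-f_0|=O(\eta)$, so it is enough to prove \eqref{eq:laplace} for $f$. Constants below may depend on $\eta$. Let $\partial_w$ be the derivative along $y_w$. Gaussian integration by parts gives $|\partial_w^if|\le CL^{(i-1)/2}\norm{y_w}^i$ for $i=1,2,3$. Put
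\[
\psi=\exp(Lf),\qquad \eps_n=L\max_w\norm{y_w}\to0,\qquad J_w=\psi\cdot\big(L^2(\partial_wf)^2+L\norm{y_w}^2\big).
\]
The derivative bounds give
\[
|\partial_w^3\psi|\le\psi\cdot\big(L^3|\partial_wf|^3+3L^2|\partial_wf||\partial_w^2f|+L|\partial_w^3f|\big)\le C\eps_nJ_w .
\]
A shift by $cy_w$ changes $Lf$ by at most $C|c|$, and changes $L\partial_wf$ by at most $C|c|\sqrt L\norm{y_w}$. Hence
\begin{equation}\label{eq:shift}
J_w(z+cy_w)\le C\exp(C|c|)J_w(z)\qquad(c\in\R).
\end{equation}

For $\pi\in[0,1]$, let $\chi_w$ equal $\xi_w$ with probability $\pi$ and $\zeta_w$ otherwise, independently over $w$. Put $Y_\pi=\sum_w\chi_wy_w$ and $Y_\pi^w=Y_\pi-\chi_wy_w$. Then
\[
\frac{d}{d\pi}\E\psi(Y_\pi)=\sum_w\E\big[\psi(Y_\pi^w+\xi_wy_w)-\psi(Y_\pi^w+\zeta_wy_w)\big].
\]
The first two moments of $\xi_w$ and $\zeta_w$ agree. Also $\E|\xi_w|^3\exp(C|\xi_w|)\le C\sigma_w^2$, and likewise for $\zeta_w$. By Taylor's theorem and \eqref{eq:shift}, the $w$th term is at most $C\eps_n\sigma_w^2\E J_w(Y_\pi^w)$ in absolute value. Since $\chi_w$ is independent of $Y_\pi^w$, \eqref{eq:shift} also gives $\E J_w(Y_\pi^w)\le C\E J_w(Y_\pi)$. Finally,
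\[
\sum_w\sigma_w^2J_w=\psi\cdot\big(L^2\,\nabla f^\top\Sigma\nabla f+L\tr\Sigma\big)\le CL\psi .
\]
Therefore $|\frac d{d\pi}\log\E\psi(Y_\pi)|\le C\eps_nL$. Integrating over $\pi$ proves \eqref{eq:laplace}.
\end{proof}

\section{The Resolvent along the Cluster Directions}\label{app:resolvent}

We use the randomness of the partition.

\begin{claim}\label{claim:labels}
For a fixed unit vector $y$, we have $F^\top y=o(1)$. For a fixed matrix $B$ with zero diagonal and $\norm B\le1$, we have $F^\top BF=o(1)$.
\end{claim}

\begin{proof}
The vectors $\Pi Z[u]=Z[u]-\E Z[u]$ are independent and centered. The function $\norm{\Pi Z^\top y}$ is convex and $1$-Lipschitz in the rows of $Z$, and has second moment at most $1$. By Proposition~\ref{prop:convex} it is $O(\sqrt L)=o(\sqrt s)$.

For the second statement, let $|\cdot|_j$ denote the $L^j$ norm of the operator norm, with $j=\lceil L\rceil$. We use the usual decoupling. Since $B$ has zero diagonal, it is four times the average of $B'=P_SB(I-P_S)$ over all $S\subseteq V$. It thus suffices to bound $|\Pi Z^\top B'Z'\Pi|_j$, where $Z'$ is an independent copy of $Z$. Put $c_u=(B'Z'\Pi)[u]$. Symmetrization and Proposition~\ref{prop:rad} give
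\[
|\Pi Z^\top B'Z'\Pi|_j\le2\Big|\sum_u\epsilon_uZ[u]c_u^\top\Big|_j
\le C\sqrt j\,\Big|\max\Big\{\norm{Z'},\ \max_a\norm{P_{V_a}B'Z'\Pi}_{\mathrm F}\Big\}\Big|_j .
\]
Given $Z$, each of these Frobenius norms is convex and $1$-Lipschitz in $Z'$, with second moment at most $|V_a|$. Also, $\norm{Z'}^2$ is the largest cluster size of $Z'$. A maximum of $k\le\exp(j)$ variables costs only a constant factor in $L^j$. So Proposition~\ref{prop:convex} and binomial tail bounds show that the right side is at most $C\sqrt{j(s+j)}$. By Markov's inequality, $F^\top BF=O(\sqrt{L/s})=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Write $\wh G_{uv}=1[\Omega_{uv}\le G_{uv}]$, with independent uniform variables $\Omega_{uv}=\Omega_{vu}$. Put $E^0_{uv}=1[\Omega_{uv}\le q]-q$. The matrix $E^0$ is independent of the partition. Given the partition, $E-E^0$ has independent centered entries and row variances $O(\mu)$. Since $\theta$ is bounded, Proposition~\ref{prop:norm} gives $E-E^0=O(\sqrt\mu)=o(\sqrt d)$. We may therefore replace $X$ by $E^0/\sqrt d$, whose norm is at most $2+o(1)$.

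Let $\xi$ be column $u$ of $X$ without its diagonal entry, and let $\mathcal R'$ be the resolvent with row and column $u$ removed. Then $1/\mathcal R_{uu}=y-X_{uu}-\xi^\top\mathcal R'\xi$. Put $\bar m(y)=\tr\mathcal R/n$. Proposition~\ref{prop:convex}, applied to $\norm{\mathcal R'^{1/2}\xi}$ with $M=d^{-1/2}$, gives $\xi^\top\mathcal R'\xi=\tr\mathcal R'/n+o(1)$. By interlacing this is $\bar m+o(1)$. Hence $\mathcal R_{uu}(y-\bar m)=1+o(1)$. Averaging over $u$, we get
\[
\bar m(y-\bar m)=1+o(1).
\]
As $\bar m$ is Lipschitz, this holds uniformly on compact subsets of $(2,\infty)$. The roots of the limiting equation are $m<1$ and $1/m>1$. We have $\bar m<2/3$ for $y\ge4$, so continuity selects the root $m$. Thus $\mathcal R_{uu}=m+o(1)$.

Now condition on $E^0$. Applying Claim~\ref{claim:labels} to the off-diagonal part of $\mathcal R$ gives $F^\top\mathcal RF=m\Pi+o(1)$. Applying it to $\be$, $X\be$ and $\mathcal R\be$ gives the last assertion. Finally, $\mathcal R(y)^2=(\mathcal R(y)-\mathcal R(y+\eta))/\eta+O(\eta)$ and $-m'(y)=m^2/(1-m^2)$. Letting $\eta\to0$ after $n\to\infty$ gives the formula for $F^\top\mathcal R^2F$.
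\end{proof}

\section{Failure for Weak Signals}\label{app:low}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
In this proof $o(1)$ denotes convergence to zero in probability. Write $\wh G/\sqrt d=X+\theta FF^\top+\beta'\be\be^\top$, where $\beta'\ge\sqrt d\to\infty$. Let $(\lambda_i,\phi_i)$ be its eigenpairs, in decreasing order. Then $\phi_1=\be+o(1)$. For $i\ge2$, interlacing gives $\lambda_i=O(1)$, and the eigenvalue equation gives $\beta'\inner{\be}{\phi_i}=O(1)$. By Lemma~\ref{lem:iso}, the spectral distribution of $X$ tends to the semicircle law. Since $k=o(n)$ and $G\succeq0$, it follows that $\lambda_k\ge2-o(1)$.

Fix $\eta>0$. At $y=2+\eta^2$ we have $(1+\eta)m<1$. So, by Lemma~\ref{lem:iso} and the counting identity \eqref{eq:inertia}, the matrix $X+(1+\eta)FF^\top$ has no eigenvalue above $2+\eta^2$. Testing it on $\phi_i$, for $2\le i\le k$, gives
\[
2+\eta^2\ge\lambda_i-o(1)+(1+\eta-\theta)\norm{F^\top\phi_i}^2 .
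\]
Thus $\norm{F^\top\phi_i}^2\le\eta+o(1)$. As $\eta$ is arbitrary, $\max_{2\le i\le k}\norm{F^\top\phi_i}=o(1)$.

Let $\mathcal P$ project onto the part of the range of $Z$ orthogonal to $\be$. Then $\mathcal P=FF^\top+o(1)$. By Lemma~\ref{lem:iso}, $\lambda_1\mathcal P\phi_1=\mathcal P(X+\theta FF^\top)\phi_1=o(1)$. The points $\rho(u)/\sqrt d$ therefore have between-cluster sum of squares $\sum_{i\le k}\lambda_i^2\norm{\mathcal P\phi_i}^2=o(k)$. Their total sum of squares about the mean is
\[
\mathcal S=\sum_{i\le k}\lambda_i^2\big(1-\inner{\be}{\phi_i}^2\big)\ge(4-o(1))(k-1).
\]
The squared distances sum to $2n\mathcal S$ over all ordered pairs, and to $(2+o(1))s\mathcal S$ over ordered pairs inside clusters. So the mean squared distance is $(2+o(1))\mathcal S/n$, both inside clusters and between them. Hence $D_\dout\le(1+o(1))D_\din$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:it}]
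Put $M=\sqrt{sq(1-q)L}=\mu\sqrt{\ell_n}$, so that $M/L\to\infty$. We have $(p-q)/(q(1-q))=L/(\ell_n\mu)\to0$. Hence $p(1-p)\sim q(1-q)$. Put $c=\log\frac{p(1-q)}{q(1-p)}$. The two relative entropies between $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$ sum to $c(p-q)$. Moving a vertex $u$ from $V_1$ to $V_2$ therefore changes the log-likelihood by $c\,(Y_u-(1+o(1))\mu)$, where
\[
Y_u=\sum_{w\in V_2}E_{uw}-\sum_{w\in V_1\setminus\{u\}}E_{uw}.
\]
Take $S\subseteq V_1$ of size $\lfloor s/L\rfloor=n^{1-o(1)}$. For $u\in S$, the terms with $w\in S$ contribute $O(M/\sqrt L+L)=o(M)$, by Bernstein's inequality. The remaining sums are independent given the partition. After division by $M$, they have variance $(2+o(1))/L$ and summands $o(1/L)$. By Lemma~\ref{lem:compare} in dimension one, each is at least $2-2\eps$ with probability at least $n^{-(2-\eps)^2/4-o(1)}$. So w.h.p.\ some $Y_u$ exceeds $(2-3\eps)\sqrt{\ell_n}\,\mu$.

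For small $\eps$, moving this vertex strictly increases the likelihood. All partitions into $k$ nonempty parts have the same prior probability. Hence the maximum a posteriori partition is wrong w.h.p., and no algorithm has a higher probability of success.
\end{proof}

\end{document}
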